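# The Exact Detectability Limit of Nested Communities in Networks with Noisy Node Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node attributes often indicate only a coarse category that contains several "brother" communities. Ren, Shao, Bishop and Zheng proposed a detectability condition for brothers, based on the leading eigenvalue of a message transfer matrix, when each attribute names its category without error. We allow attributes with arbitrary distributions and replace the matrix by a positive operator with spectral radius $\rho$. For linearly independent attribute distributions, brothers are detectable in polynomial time whenever $\rho>1$. With two brothers per category, no estimator detects them when $\rho\le1$, provided the attribute noise is below an explicit bound that does not depend on the number of categories. The same converse holds for three brothers and sufficiently small noise. With four brothers the criterion is exact for error-free attributes, but arbitrarily small noise in every category makes detection possible at some $\rho<1$. All results concern networks of bounded average degree.

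## 1 Introduction

The annotations of a network are often coarser than its communities. A product category may contain several groups of co-purchased items, and a research field several groups of collaborators. Such attributes cannot separate the groups inside a category. They can still help, because they suggest which edges are worth following.

Ren et al. [1] studied this effect in the symmetric stochastic block model (SBM), with communities grouped into equal categories. Communities in the same category are called *brothers*. Their Theorem 1 gives the largest eigenvalue of a message transfer matrix for belief propagation (BP), from which they derive a condition for brothers to be detectable.

Two questions remain. First, their condition concerns the linear stability of one iteration and depends on a tuning parameter. It yields neither an estimator correlated with the brothers nor an impossibility result. Second, it assumes error-free attributes. In that case the graph splits into one ordinary SBM per category, and known thresholds apply. With noisy attributes there is no such splitting, and the BP fixed point to be perturbed is itself random and depends on the graph.

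In this paper we determine the detectability limit in the presence of attribute noise. The contributions are as follows.

1. We define a transfer operator for arbitrary attribute distributions, and give a polynomial-time algorithm when its spectral radius $\rho$ exceeds one and the distributions are linearly independent.
2. Our main result is the matching converse, including the critical case $\rho=1$. It holds for two brothers under an explicit noise bound, and for three brothers under small noise.
3. For small noise, we determine exactly when this criterion is sharp. For four brothers, sharpness is lost as soon as every category is noisy.

## 2 Related Work

Without attributes, Decelle et al. [2] predicted a transition at the Kesten–Stigum (KS) bound. Efficient detection above it was proved in [4]–[7], and impossibility below it for two communities in [3]. Building on Sly [8], Mossel, Sly and Sohn [9] proved sharpness for three and four communities at large degree. Two recent preprints [10], [11] remove the degree restriction in the assortative case. With five or more states the bound is not sharp on trees [8], [9]. See [7], [12] for detection below it on graphs, and [13] for the predicted phase diagrams.

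Side information about the community itself is studied in [14]–[16]. There the attributes already give nontrivial detection, and the issue is optimal accuracy. Sharp thresholds are also known for contextual models with two communities and high-dimensional Gaussian covariates [17]–[19]. Our attributes are informative at a single node, but say nothing about which brother it belongs to.

Apart from [1], the closest work is by Liu, Mohanty and Raghavendra [20]. They give an algorithm when the trivial BP fixed point is unstable, and one of their examples reveals part of each label exactly. With noisy attributes the prior is generally not a fixed point, and their guarantee can then be met by estimating the categories alone. Detectability at several resolutions, without attributes, is considered in [21], [22]. We know of no earlier exact threshold for brothers with noisy categories at bounded degree.

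We borrow several ideas. The converse for two brothers extends the $\chi^2$ subadditivity method for trees [23], [24]. The expansion in Appendix C is modeled on [8], [9], [13]. The algorithm combines self-avoiding paths [4], [5], power iteration with fresh edges [25], and validation on held-out edges [26].

## 3 The Model

*Notations:* We write $[K]=\{1,\dots,K\}$, and $\Delta$ for the probability simplex on $[K]$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $u\in\mathbb R^b$, let $\overline u$ be the average of its entries and $|u|^2=\overline{u^2}$. "Whp" means with probability tending to one as $n\to\infty$. The positive constant $C$ may change between occurrences.

### 3.1 Model Description

There are $K\ge2$ categories with $b\ge2$ brothers each, and $q=Kb$ communities. Each node $i\in[n]$ has an independent uniform label $z_i=(\varsigma_i,\sigma_i)\in[K]\times[b]$. Given the labels, edges and attributes are independent. A pair $i,j$ is linked with probability $c_{z_iz_j}/n$, where $c_{zz'}=c_{in}$ if $z=z'$ and $c_{zz'}=c_{out}$ otherwise, with $c_{in}>c_{out}>0$. The attribute $\mathbf x_i$ has distribution $\nu_{\varsigma_i}$ on an arbitrary measurable space. All parameters are fixed and known.

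A *contrast* is a function $\chi=\mathbf 1_{(k,\sigma)}-\mathbf 1_{(k,\sigma')}$ on labels, with $\sigma\neq\sigma'$. We identify a function $\chi$ on labels with the vector $(\chi(z_i))_{i\le n}$.

Brothers are *detectable* if some estimator $f\in[-1,1]^n$, computed from the graph and the attributes, satisfies $\max_\chi|\langle f,\chi\rangle|\ge\alpha n$ whp for a constant $\alpha>0$, where the maximum is over contrasts. They are *undetectable* if this maximum is $o(n)$ in probability for every estimator.

### 3.2 Model Parameters

Put $\epsilon=c_{out}/c_{in}$ and

$$a=c_{out},\quad D=\frac{c_{in}-c_{out}}q,\quad g=\frac{\epsilon^{-1}-1}{b},\quad r=1+g,\quad \theta=\frac gr .$$

Then $ag=KD$, and the average degree is $c=a+D$. The KS ratio of the subgraph on one category is

$$\rho^\circ=D\theta=\frac{(c_{in}-c_{out})^2}{q\,(c_{in}+(b-1)c_{out})}.$$

Let $\pi=\pi(\mathbf x)\in\Delta$ be the posterior of a node's category given its attribute alone, and let $\mathbb E_k$ denote expectation given category $k$. The *attribute noise* is

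$$\eta_k=\mathbb E_k[1-\pi_k],\qquad \eta=\max_k\eta_k .$$

The setting of [1] is $\eta=0$.

We call the attributes *nondegenerate* if $\nu_1,\dots,\nu_K$ are linearly independent. Equivalently, the matrix $\Gamma_{kl}=\mathbb E_k\pi_l=K\mathbb E[\pi_k\pi_l]$ is invertible. By diagonal dominance this holds whenever $\eta<1/2$.

## 4 BP and Detectability

### 4.1 BP on the Limiting Tree

The neighborhood of a node converges to a Galton–Watson tree. Its root has a uniform label, a node labeled $z$ has $\mathrm{Poisson}(c_{zz'}/q)$ children labeled $z'$, and attributes are drawn as above.

The *category message* $y\in\Delta$ is the posterior of the root's category given the tree and all attributes. It is the limit of its finite-depth versions and satisfies

$$y_l\propto\pi_l\prod_j(1+gy_{jl}),\tag{1}$$

where $j$ runs over the children of the root.

Now also reveal the labels at depth at least $t$. The posterior $\psi^{(t)}$ of the root label is a reverse martingale. We call its limit $\psi$ the *boundary message*. Write

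$$\psi(l,\sigma)=\frac{p_l+m_l(\sigma)}b,\qquad \overline{m_l}=0,\qquad \xi_l=\mathbb E|m_l|^2 .$$

Then $\mathbb E[p\mid y]=y$, and

$$\psi(l,\sigma)\propto\pi_l\prod_j\bigl(1+gp_{jl}+gm_{jl}(\sigma)\bigr).\tag{2}$$

Let $\mu$ be the law of $(y,\psi)$. We use two properties throughout.

**(S)** The law $\mu$ is invariant under permuting the brothers of any one category.

**(P)** Given the root label $z$, the children's pairs $(y_j,\psi_j)$ form a Poisson process of intensity $a(1+bg\psi(z))\mu$. Its density relative to the *reference* process of intensity $a\mu$ is $e^{-D}\prod_j(1+bg\psi_j(z))$.

Property (P) holds because a child labeled $z'$ has message law $q\psi(z')\mu$, and $c_{zz'}=a(1+bg\delta_{zz'})$.

**Lemma 1.** *If the boundary message has $\xi_l=0$ for all $l$, then brothers are undetectable.*

*Proof.* See Appendix A. ∎

### 4.2 The Transfer Operator

For $y,w\in\Delta$, define $y*w\in\Delta$ by $(y*w)_l\propto y_l(1+gw_l)$. For any random $y\in\Delta$ with uniform mean, define a positive operator on continuous functions on $\Delta$ by

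$$(T_k^yJ)(w)=ag^2\,\mathbb E\left[\frac{y_k^2}{1+g\langle y,w\rangle}\,J(y*w)\right].\tag{3}$$

Let $\rho_k(y)$ be its spectral radius. When $y$ is the category message we write $\rho_k$, and set

$$\rho=\max_k\rho_k .$$

To see where (3) comes from, measure the information about the brothers of category $k$ by

$$J(w)=\mathbb E\frac{|m_k|^2}{1+g\langle w,p\rangle}\in[\xi_k/r,\ \xi_k].\tag{4}$$

Taking $y$ and $\psi$ independent, we have

$$(T^y_kJ)(w)=ag^2\,\mathbb E\frac{y_k^2\,|m_k|^2}{\sum_ly_l(1+gw_l)(1+gp_l)}.\tag{5}$$

This is the contribution to (4) obtained by letting one child at a time carry brother information in (2).

If $J$ is continuous and strictly positive, then $T_k^yJ\ge\lambda J$ implies $\rho_k(y)\ge\lambda$, and $T_k^yJ\le\lambda J$ implies $\rho_k(y)\le\lambda$. To evaluate the spectral radius, take independent copies $y_1,\dots,y_t$ of $y$ and put

$$Z(y_1,\dots,y_t)=\sum_{l_1,\dots,l_t}\prod_{u\le t}y_{ul_u}\prod_{u<t}(1+g\delta_{l_ul_{u+1}}),\qquad s_t=(ag^2)^t\,\mathbb E\frac{\prod_uy_{uk}^2}{Z}.$$

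**Lemma 2.** *For every random $y\in\Delta$ with uniform mean:*

*(a) $\rho_k(y)^t\le s_t\le r\rho_k(y)^t$ for all $t\geq1$.*

*(b) $\displaystyle \rho^\circ K\,\mathbb Ey_k^2\le\rho_k(y)\le\rho^\circ K\,\mathbb E\frac{y_k^2}{y_k+r^{-2}(1-y_k)}$.*

*(c) If $\mathbb E[\tilde y\mid y]=y$, then $\rho_k(y)\le\rho_k(\tilde y)\le\rho_k(y)\,(1+C\,\mathbb E\|\tilde y-y\|^2)$, where $C=C(K,g)$.*

*Proof.* See Appendix A. ∎

For the category message, $K\mathbb Ey_k^2\ge K\mathbb E\pi_k^2=1-\eta_k$. Hence

$$(1-\eta_k)\rho^\circ\le\rho_k\le\rho^\circ .\tag{6}$$

The upper bound is strict if $\eta_k>0$, since then $0<y_k<1$ with positive probability.

Deleting edges at random lowers $c$, preserves $\epsilon$, and replaces $y$ by a conditional expectation. By (c), $\rho_k/c$ is therefore nondecreasing in $c$ at fixed $\epsilon$. Let $c^*=\inf\{c:\rho>1\}$.

### 4.3 Detectability Analysis

For three and four brothers we use the following known result.

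**Fact 1** ([9]–[11]). *Let $b\in\{3,4\}$, $0<\theta<1$ and $d\theta^2\le1$. Broadcast a uniform label on an observed $\mathrm{Poisson}(d)$ Galton–Watson tree through the $b$-state symmetric channel with second eigenvalue $\theta$. Then the posterior of the root given the labels at depth $t$ tends to the uniform distribution in $L^1$.*

By edge deletion, only the case $d=\theta^{-2}$ is needed. It is [9, Theorem 1.12] for small $\theta$, and is proved for all $\theta$ in the preprints [10], [11].

**Theorem 1.**

*(i) For any $K$ and $b$, if the attributes are nondegenerate and $\rho>1$, then brothers are detectable in polynomial time.*

*(ii) Let $b=2$, let $K$ be arbitrary, and suppose that*

$$\eta\le\frac17\Bigl(\frac{2\epsilon}{1+\epsilon}\Bigr)^{7}.\tag{7}$$

*If $\rho\le1$, then brothers are undetectable.*

*(iii) Let $b=3$. There is $\eta_0=\eta_0(K,\epsilon)\in(0,1/2)$ such that brothers are undetectable whenever $\eta\le\eta_0$ and $\rho\le1$.*

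*Thus, under the noise bound of (ii) or (iii), brothers are detectable if and only if $\rho>1$.*

*Proof.* Part (i) is proved in Section 5, part (ii) in Appendix B, and part (iii) in Appendix C. ∎

**Theorem 2.** *Let $b\ge4$. There is $\eta_0=\eta_0(K,b,\epsilon)>0$ such that the following hold when $\eta\le\eta_0$.*

*(i) If $b=4$ and some $\eta_k=0$, then brothers are detectable if and only if $\rho>1$.*

*(ii) If $b=4$ and every $\eta_k>0$, or if $b\ge5$, then brothers are detectable for all $c$ in a nonempty interval $(c_1,c^*)$, on which $\rho<1$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Only Theorem 1(iii) and Theorem 2(i) use Fact 1. The estimator in Theorem 2(ii) takes exponential time.

**Remark 2.** Without attributes, the second-order term of the tree recursion is proportional to $b-4$ [8], so the outcome for $b\ge5$ is expected. Here the factor becomes $(b-4)+2(1-P)$, where $P$ is a posterior probability of the category. At $b=4$, any uncertainty about the category makes it positive.

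## 5 Algorithm Details

In this section the attributes are nondegenerate. Inverting $\Gamma$ gives bounded functions $\phi_l$ with $\mathbb E_k\phi_l(\mathbf x)=\delta_{kl}$. We identify $\phi_l$ with the vector $(\phi_l(\mathbf x_i))_i$. Writing $f[z]=n^{-1}\sum_{i:z_i=z}f_i$ for $f\in\mathbb R^n$, we have

$$\phi_l[(k,\sigma)]=\delta_{kl}/q+O_P(n^{-1/2}).\tag{8}$$

Running time counts arithmetic operations, given the vectors $\pi(\mathbf x_i)$.

### 5.1 Edge Splitting and Selection

Assign each edge independently either to a *main graph* or to one of finitely many *layers*, and orient the layer edges at random. A layer has *rate* $\tau$ if it receives each edge with probability $\tau$.

For statements that hold whp, we may assume that these graphs are independent given the labels, and that a layer is a matrix $B$ with independent entries $B_{ij}\sim\mathrm{Poisson}(\tau c_{z_iz_j}/2n)$. Indeed, comparing the two laws pair by pair shows that the true law has density at most $e^{c_{in}}(1-c_{in}/n)^{-|E|}$ relative to the independent one, where $|E|$ is the number of edges. This is bounded on the event $|E|\le c_{in}n$, which holds whp.

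**Lemma 3.** *For every $\alpha>0$ there is $\kappa>0$, independent of $\tau$ and locally uniform in $c$, with the following property. Suppose that a list of at most $e^{\kappa\tau n}$ vectors in $[-1,1]^n$ is built without using a layer $B$ of rate $\tau$. Suppose also that whp some member has $|\langle f,\chi\rangle|\ge\alpha n$ for a contrast $\chi$. Then brothers are detectable, in time polynomial in $n$ and the list size.*

*Proof.* For bounded $f,f'$, the statistic $2f^{\mathrm T}Bf'/(\tau n)$ has conditional mean

$$a\Bigl(\sum_zf[z]\Bigr)\Bigl(\sum_zf'[z]\Bigr)+qD\sum_zf[z]f'[z].$$

The first term is observable. By Bernstein's inequality, a deviation of size $u\le1$ has probability at most $2e^{-u^2\tau n/C}$. Apply this with $f'=f$ and $f'=\phi_l$, and use (8). For small $\kappa$, a union bound shows that we can estimate

$$\mathcal E(f)=\sum_zf[z]^2-\frac1b\sum_l\Bigl(\sum_\sigma f[(l,\sigma)]\Bigr)^2$$

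to any prescribed constant accuracy over the whole list. Since $\mathcal E(f)$ is within constant factors of $\max_\chi\langle f,\chi\rangle^2/n^2$, it suffices to return the member with the largest estimate. ∎

### 5.2 The Algorithm and Its Analysis

Assume $\rho>1$. Delete each tree edge with probability $\tau$ and observe only $R$ generations. The resulting category message is a conditional expectation of $y$, and is close to $y$ in $L^2$ if $R$ is large and then $\tau$ is small. By Lemma 2(c), we can fix $R$ and $\tau$ so that the corresponding spectral radius still exceeds one.

The main graph keeps each edge with probability $1-\tau$. In this subsection and Appendix D, the symbols $a$, $y$ and $\rho=\rho_k>1$ refer to this thinned, depth-$R$ model.

Let $t=\lfloor\alpha_0\log n\rfloor$ for a small constant $\alpha_0$. Given a self-avoiding path $i_1,\dots,i_t$ in the main graph, delete its edges and compute the depth-$R$ BP message $y_u$ at $i_u$ from (1). Give the path the weight

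$$\omega(y_1,\dots,y_t)=\frac{g^{t-1}\sum_l\prod_uy_{ul}}{Z(y_1,\dots,y_t)}\in[0,1].$$

Let $H_{ij}$ be the total weight of such paths from $i$ to $j$. The matrix $H$ is symmetric. Let $\mathcal V$ be the span of the contrasts.

**Lemma 4.** *For small $\alpha_0$ there are numbers $0\le\lambda_l\le C\rho^t$, with $\lambda_k\ge\rho^t/C$, such that whp the following hold. The matrix $H$ is computable in polynomial time, $\|H\|\le n$, and $\|H\|_F^2\le Cn\rho^t$. Uniformly over $\chi,\chi'\in\mathcal V$ bounded by one,*

$$\langle\chi,H\chi'\rangle=\frac nq\sum_{l,\sigma}\lambda_l\,\chi(l,\sigma)\chi'(l,\sigma)+o(n),\qquad\|H\chi\|^2\le Cn\rho^{2t}.$$

*Proof.* See Appendix D. ∎

Fix an integer $S$ with $\rho^{St/3}\ge\sqrt n$ for large $n$. Split the held-out edges into $S+1$ layers of equal rate.

> **Algorithm 1: Detection of brothers**
>
> 1. List all nonzero $\{0,\pm1\}$ vectors supported on the first $\lceil\log n\rceil$ nodes, and normalize them to unit length.
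> 2. For each of the first $S$ layers $B$ in turn, replace every listed $f$ by the normalizations of all nonzero vectors $HB(f-\sum_l\beta_l\phi_l)$, where $\beta\in(n^{-3}\mathbb Z\cap[-1,1])^K$.
> 3. Multiply each vector by $\alpha\sqrt n/2$, for a small constant $\alpha$, and clip its entries to $[-1,1]$.
> 4. Select a vector by Lemma 3, using the last layer.

The list has at most $3^{\lceil\log n\rceil}(2n^3+1)^{KS}$ members, so the running time is polynomial.

*Proof of Theorem 1(i).* Let $\chi^*=\mathbf 1_{(k,1)}-\mathbf 1_{(k,2)}$. We follow one listed unit vector $f$, independent of the unused layers given the labels. We maintain whp that $A=\langle f,\chi^*\rangle\to\infty$ and that $|\langle f,\chi\rangle|\le CA$ for all contrasts. Initially, take the normalized restriction of $\chi^*$, for which $A\asymp\sqrt{\log n}$.

The sum of $f$ over any category is at most $\sqrt n$ in absolute value. By (8), there is a grid point $\beta=O(n^{-1/2})$ for which $f'=f-\sum_l\beta_l\phi_l$ has all category sums $O(n^{-2})$. This choice does not involve $B$. It gives $\|f'\|\le C$ and $\langle f',\chi\rangle=\langle f,\chi\rangle+O_P(1)$ for each contrast.

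Let $\chi'$ be the projection of $z\mapsto nf'[z]$ onto $\mathcal V$. Then $\|\chi'\|_\infty\le CA$ and $\sum_z\chi^*(z)\chi'(z)=A+O_P(1)$. Conditionally on everything except $B$,

$$(Bf')_i=\kappa_0\,\chi'(z_i)/n+O(n^{-3})+e_i .$$

Here $\kappa_0>0$ is a constant, and the $e_i$ are independent and centered, with variances at most $C/n$.

By Lemma 4, $\langle H\chi,e\rangle=O_P(\rho^t)$ and $\|He\|=O_P(\rho^{t/2})$. So whp the vector $f''=HBf'$ satisfies

$$\langle f'',\chi^*\rangle\ge A\rho^t/C,\qquad|\langle f'',\chi\rangle|\le CA\rho^t,\qquad\|f''\|\le CA\rho^t/\sqrt n+\rho^{2t/3}.$$

Normalizing $f''$ preserves the two maintained properties, and the new correlation is at least $C^{-1}\min(\sqrt n,A\rho^{t/3})$. After $S$ steps, $A\ge\alpha\sqrt n$ for a constant $\alpha>0$.

Clipping changes a number $u$ by at most $u^2$. Step 3 therefore leaves a correlation of at least $\alpha^2n/2-\alpha^2n/4$ with $\chi^*$. Lemma 3 completes the proof. ∎

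## 6 Examples

### 6.1 Error-Free Attributes

The synthetic experiment of [1] has $K=b=2$, $c=4$ and $\eta=0$. Then

$$\rho=\rho^\circ=\frac{4(1-\epsilon)^2}{(1+\epsilon)(1+3\epsilon)},$$

so brothers are detectable exactly when $\epsilon<6-\sqrt{33}\approx0.255$. This special case also follows from [3]–[5], applied within each category.

With the tuning used in [1], the condition there is $\epsilon<1/2$, which is therefore not sufficient for detection. This agrees with the confusion matrix reported in [1] at $\epsilon=11/24$, where the rows of two brothers differ by less than $0.012$ in every entry.

### 6.2 Missing Attributes

Suppose each attribute is missing with probability $u$ and otherwise names the category. Then $\eta=u(1-1/K)$. For $K=b=2$ and $\epsilon\ge0.9$, condition (7) holds for all $u\le0.19$. For $0<u\le 0.19$, Theorem 1 gives the exact critical degree, and by (6) it is strictly larger than the error-free one.

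## 7 Conclusion

We have determined the detectability limit of two or three brother communities under noisy attributes, for noise below the stated bounds. The limit is given by the spectral radius of a transfer operator and is attained in polynomial time. With four brothers, arbitrarily small noise in every category already separates linear stability from detectability.

The converse for large noise remains open, and we have not optimized (7). Some restriction is to be expected. For uninformative attributes, (3) gives the classical ratio $\rho=D^2/c$, which is not sharp for many communities [12].

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We follow [3]. Fix $t$ and nodes $i\ne j$. Whp the radius-$t$ ball around $i$ is a tree with at most $\log n$ nodes that avoids $j$. Its law converges in total variation to that of the first $t$ generations of the limiting tree.

Let $I$ be the ball of radius $t-1$. Condition on the graph, the attributes, and the labels outside $I$. The posterior on $I$ is the tree posterior reweighted by $\prod(1-c_{z_uz_v}/n)$, where the product is over nonadjacent pairs meeting $I$. Whp every community has size $n/q+O(n^{2/3})$. Since $\sum_{z'}c_{zz'}/q=c$ for every $z$, the product equals $e^{-c|I|}(1+o(1))$ uniformly in the labels on $I$.

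For a contrast $\chi$ it follows that

$$\mathbb E\bigl|\mathbb E[\chi(z_i)\chi(z_j)\mid\text{graph, attributes}]\bigr|\le\mathbb E\Bigl|\sum_z\chi(z)\psi^{(t)}(z)\Bigr|+o(1).$$

The expectation on the right tends to zero as $t\to\infty$. Summing over $i,j$ gives $\mathbb E\langle f,\chi\rangle^2=o(n^2)$ for every estimator $f$. ∎

*Proof of Lemma 2.* (a) By induction,

$$((T_k^y)^t1)(w)=(ag^2)^t\,\mathbb E\frac{\prod_uy_{uk}^2}{Z(w,y_1,\dots,y_t)}.$$

Joining two chains multiplies the product of their $Z$'s by a factor in $[1,r]$. Hence $s_t/r\le(T_k^y)^t1\le s_t$ and $s_ts_{t'}/r\le s_{t+t'}\le s_ts_{t'}$. Fekete's lemma gives $\rho_k(y)=\inf_ts_t^{1/t}=\sup_t(s_t/r)^{1/t}$.

(b) The lower bound is $s_1/r$. For the upper bound, each index $l_u\ne k$ affects at most two bonds, so

$$Z\ge r^{t-1}\prod_u\bigl(y_{uk}+r^{-2}(1-y_{uk})\bigr).$$

(c) As a function of one $y_u$, the integrand of $s_t$ is a multiple of $y_{uk}^2/\ell(y_u)$, where $\ell$ is linear with coefficients in $[1,r^2]$. This function is convex, has bounded Hessian on $\Delta$, and has mean at least $(Kr)^{-2}$. Replacing $y_u$ by $\tilde y_u$ thus multiplies the expectation by a factor in $[1,1+C\mathbb E\|\tilde y-y\|^2]$. Do this for every $u$, take $t$-th roots, and let $t\to\infty$. ∎

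## Appendix B: Proof of Theorem 1(ii)

Here $r=(1+\epsilon)/(2\epsilon)$, so (7) reads $r^7\eta\le1/7$. Assume $\rho\le1$. By (6), $\rho^\circ\le7/6$.

Write $\sigma=\pm1$ and $m_l(\sigma)=\sigma m_l$. For a pair $(y,\psi)\sim\mu$ and a label $z=(l,\sigma)$, put

$$L_z=1+gp_l+\sigma gm_l,\qquad L^0_z=1+gy_l,\qquad Y=\max_za\,\mathbb E(L_z-L_z^0)^2 .$$

Thus $L_z\ge1$ and $\mathbb E[L_z\mid y]=L_z^0\in[1,r]$. For a category $k$, put

$$A=1+gp_k,\qquad A^0=1+gy_k,\qquad v=gm_k/A,\qquad s=a\,\mathbb E[Av^2].$$

Note that $|v|\le\theta<1$. We write $z\notin k$ for labels outside category $k$.

Brother information from different children is partly redundant, which causes a loss. It also sharpens the category estimates, which causes a gain. We show that the loss is larger.

**Step 1: Interpolation.** Mark each child of the root independently with probability $t\in[0,1]$. Observe the root attribute, the pair $(y_j,\psi_j)$ for marked children, and only $y_j$ for the others. By (P), the children's likelihood of $z$ is proportional to

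$$\Lambda_z=\prod_{\text{marked}}L_{jz}\prod_{\text{unmarked}}L^0_{jz}.$$

Take positive prior weights $\ell_z$ with $\ell_{k+}=\ell_{k-}=1$, and let $\Psi_{l\sigma}\propto\ell_{l\sigma}\pi_l\Lambda_{l\sigma}$ be the resulting posterior. Set

$$P=\Psi_{k+}+\Psi_{k-},\qquad U=\frac{\Lambda_{k+}-\Lambda_{k-}}{\Lambda_{k+}+\Lambda_{k-}}.$$

An extra marked child changes $U$ to $(U+v)/(1+Uv)$ and multiplies the likelihood of category $k$ by $A(1+Uv)$. An extra unmarked child multiplies that likelihood by $A^0$. Under the reference law, the two kinds of children have intensities $ta\mu$ and $(1-t)a\mu$. Differentiating in $t$ gives, for bounded $\varphi$,

$$\frac d{dt}\mathbb E_k\varphi(\Psi)=a\,\mathbb E_k\int\bigl[A(1+Uv)\varphi(\Psi L)-A^0\varphi(\Psi L^0)\bigr]d\mu,\tag{9}$$

where $\Psi L$ is the normalized entrywise product.

**Step 2: Bounds on $U$.** We claim that

$$\frac{st}{1+st}\le\mathbb E_kU^2\le1-e^{-st},\qquad\mathbb E_zU^2\le rst\quad(z\notin k),\tag{10}$$

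where $\mathbb E_z$ conditions on the root label.

For the lower bound, let $V=\sum_{\text{marked}}v_j$. Given the root label $(k,\sigma)$, it has mean $\sigma st$ and variance $st$, by (P) and (S). So $\mathbb E_k[UV]=\mathbb E_k[\sigma V]=st$ and $\mathbb E_kV^2=st+(st)^2$. Now apply Cauchy–Schwarz.

For the upper bounds, an extra marked child multiplies $1-U^2$ by $(1-v^2)/(1+Uv)^2$. Averaging over $v\mapsto-v$ in (9) gives

$$\frac d{dt}\mathbb E_k(1-U^2)\ge-s\,\mathbb E_k(1-U^2).$$

Given a root label $z\notin k$, marked children have intensity $taL_z\mu$, which is symmetric in $v$. The same averaging gives $\frac d{dt}\mathbb E_zU^2\le a\mathbb E[L_zv^2]$, and this is at most $rs$ by (S). This proves (10).

**Step 3: Bounds on $1-P$.** Let $O=(1-P)/P$. Suppose that $(\ell_{l+}+\ell_{l-})/2\le\lambda$ for all $l$, where $\lambda\ge1$. A change of measure gives $\mathbb E_k[O\mid\pi]\le\lambda(1-\pi_k)/\pi_k$. Since $1-P=O/(1+O)$ is concave in $O$,

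$$\mathbb E_k[1-P]\le\lambda\eta.\tag{11}$$

Suppose next that all $\ell_z\le r$. By (10), $\mathbb E_k[U^2\mid\pi]\le st$ and

$$\mathbb E_k[U^2O\mid\pi]=\sum_{z=(l,\sigma)\notin k}\frac{\ell_z\pi_l}{2\pi_k}\,\mathbb E_zU^2\le r^2st\,\frac{1-\pi_k}{\pi_k}.$$

The function $(u,u')\mapsto uu'/(u+u')$ is concave and increasing. At $(U^2,U^2O)$ it equals $U^2(1-P)$. Jensen's inequality, applied given $\pi$, yields

$$\mathbb E_k[U^2(1-P)]\le r^2\eta\,st.\tag{12}$$

**Step 4: The gain in category information.** Fix $\Psi$. Let $B=\sum_{z\notin k}\Psi_zL_z/(1-P)$, and define $B^0$ likewise from $L^0$. If $P=1$, set both equal to one. Let $\tilde A$ be any fixed convex combination of $L_{k+}$ and $L_{k-}$, and put

$$\tilde M=P\tilde A+(1-P)B,\qquad M^0=PA^0+(1-P)B^0 .$$

The conditional means of $\tilde A$ and $B$ given $y$ are $A^0$ and $B^0$. Expanding $\tilde M(\tilde A/\tilde M-A^0/M^0)^2$ therefore gives

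$$\begin{aligned}aP\int\Bigl[\frac{\tilde A^2}{\tilde M}-\frac{(A^0)^2}{M^0}\Bigr]d\mu&=aP(1-P)^2\int\frac{\bigl(B^0(\tilde A-A^0)-A^0(B-B^0)\bigr)^2}{\tilde M\,(M^0)^2}\,d\mu\\&\le4r^2P(1-P)^2\,Y\le r^2(1-P)\,Y.\end{aligned}\tag{13}$$

Take $\varphi=P$ in (9), and apply (13) with $\tilde A=A(1+Uv)$. Together with (11), this gives

$$\frac d{dt}\mathbb E_kP\le\lambda r^2\eta Y.\tag{14}$$

So far $k$ was arbitrary. From now on choose $k$ to maximize $s$, and suppose for a contradiction that $s>0$.

For each category $l$, integrating (14) with uniform weights gives

$$K\,\mathbb E(p_l-y_l)^2=\mathbb E_lp_l-\mathbb E_ly_l\le r^2\eta Y.$$

Also $ag^2\mathbb Em_l^2\le rs$ and $ag^2/K=r\rho^\circ$. The cross term in $\mathbb E(L_z-L^0_z)^2$ vanishes by (S), so

$$Y\le rs+r^3\rho^\circ\eta Y\le rs+Y/6.$$

At $t=1$ we have $U=m_k/p_k$ for the root's own message. By (10),

$$s=D\,\mathbb E_k\Bigl[\frac{gp_k}{1+gp_k}U^2\Bigr]\le\rho^\circ(1-e^{-s})\le\frac76\cdot\frac s{1+s/2}.$$

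We conclude that

$$Y\le\tfrac65rs,\qquad s\le\tfrac13.\tag{15}$$

**Step 5: The loss exceeds the gain.** Fix $w\in\Delta$ and take $\ell_{l\sigma}=(1+gw_l)/(1+gw_k)\le r$. Let $h(t)=\mathbb E_k[PU^2]$. Then $h(0)=0$ and $h(1)=K(1+gw_k)J(w)$, with $J$ as in (4).

Put $M=PA+(1-P)B$ and $P'=PA/M\in[0,1]$. For $\varphi=PU^2$, the first term in the integrand of (9) is $AP'(U+v)^2/(1+P'Uv)$. By (S), we may average it over $v\mapsto-v$ with $A$ and $B$ fixed. We have

$$\frac12\sum_\pm\frac{(U\pm v)^2}{1\pm P'Uv}=\frac{U^2+v^2-2P'U^2v^2}{1-P'^2U^2v^2}\le U^2+v^2-P'U^2v^2 .$$

Indeed, after clearing the denominator, the difference is $P'U^2v^2(1-P'U^2)(1-P'v^2)\ge0$. Hence $h'(t)\le I_1+I_2-I_3$, where

$$I_1=a\,\mathbb E_k\!\int AP'v^2\,d\mu,\qquad I_2=a\,\mathbb E_k\Bigl[U^2P\!\int\Bigl(\frac{A^2}M-\frac{(A^0)^2}{M^0}\Bigr)d\mu\Bigr],\qquad I_3=a\,\mathbb E_k\!\int AP'^2U^2v^2\,d\mu .$$

*The term $I_1$.* At $t=0$ it equals $K(1+gw_k)(T_k^yJ)(w)$, by (5). For a fixed extra child, $P'$ is the value of $P$ when each $\ell_z$ with $z\notin k$ is replaced by $\ell_zL_z/A$. These weights satisfy the hypothesis of (14) with $\lambda=r^2$. Thus

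$$I_1\le K(1+gw_k)(T_k^yJ)(w)+r^4\eta Yst .$$

*The term $I_2$.* By (13) and (12), $I_2\le r^4\eta Yst$.

*The term $I_3$.* The function $P'^2$ is convex in $B$. Averaging over swaps of brothers in the other categories replaces each $L_z$ in $B$ by $1+gp_l\le r$. So the average of $P'^2$ is at least $P^2/r^2$. Using $P^2\ge1-2(1-P)$, (10) and (12),

$$I_3\ge\frac{s^2t}{r^2}\Bigl(\frac1{1+s}-2r^2\eta\Bigr).$$

Combining these bounds with (15) and $r^7\eta\le1/7$ gives

$$h'(t)\le K(1+gw_k)(T_k^yJ)(w)-\frac{s^2t}{r^2}\Bigl(\frac34-\frac27-\frac{12}{35}\Bigr).$$

The last bracket equals $17/140>0$. Integrating over $t$ shows that $T_k^yJ-J$ is bounded below by a positive constant on $\Delta$. As $J$ is bounded and strictly positive, $\rho_k>1$, a contradiction. Hence every $\xi_l$ is zero, and Lemma 1 applies. ∎

## Appendix C: Proofs of Theorem 1(iii) and Theorem 2

Fix $K,b,\epsilon$, and take $\eta_0<\min(1/2,1-\theta)$. In C.1 and C.2 we assume $1/2\le\rho^\circ\le1/\theta$. All constants there, including those in $O(\cdot)$ and $\asymp$, depend only on $K,b,\epsilon$.

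### C.1 A Second-Order Expansion

We treat two kinds of message together.

- The boundary message. Here we put $\delta=0$ and choose $k$ to maximize $\xi_k$.
- The *seeded message* for a given category $k$. Each node is independently a seed with probability $\delta>0$. A seed displays its category and, if that category is $k$, its label. The message $\psi$ is the root posterior given the tree, the attributes and the seeds.

The seeded message satisfies (S) and (P), and satisfies (2) when the root is not a seed. By symmetry it has $m_l=0$ for $l\ne k$. So in both cases $\xi:=\xi_k=\max_l\xi_l$.

Define $\tilde y_l\propto\pi_l\prod_j(1+gp_{jl})$. By (S), $\mathbb E[m\mid y,p]=0$. By (P), $\tilde y$ is then the posterior of the root category given $\pi$ and the pairs $(y_j,p_j)$. These data determine $y$, so $\mathbb E[\tilde y\mid y]=y$.

**Lemma 5.** *Let $\zeta_k=\mathbb E[\pi_k^2(1-\pi_k)]$. Uniformly in $w\in\Delta$,*

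$$J=T_k^{\tilde y}J+Q_0+(b-4)Q_1+Q_2+O\bigl(\sqrt\xi\,(\xi^2+\delta)\bigr),$$

*where $Q_0\asymp\delta$, $Q_1\asymp\xi^2$ and $Q_2\asymp\zeta_k\xi^2$ are nonnegative.*

*Proof.* Let $N$ be the number of children, and put

$$v_{jl}=\frac{gm_{jl}}{1+gp_{jl}},\qquad\Lambda=e^{-D}\sum_l\pi_l\prod_j(1+gp_{jl}),\qquad W(l,\sigma)=\frac{\Lambda\tilde y_l}b\prod_j(1+v_{jl}(\sigma)).$$

Let $\mathbb E_{\rm ref}$ refer to the reference process of (P), with an independent unconditioned root attribute. If $F$ is homogeneous of degree one, then

$$\mathbb E[F(\psi)\mid\text{root is not a seed}]=\mathbb E_{\rm ref}F(W).$$

Also $\mathbb E_{\rm ref}[\Lambda\varphi(\tilde y)]=\mathbb E\varphi(\tilde y)$. Regarding $p$ and $m$ as linear functions of $\psi$, we use

$$F_w=\frac{|m_k|^2}{\sum_l(1+gw_l)p_l},\qquad G_l=\frac{|m_l|^4}{\bigl(gp_l+\sum_{l'}p_{l'}\bigr)^3}.$$

*Decomposition.* Let $F$ be one of these functions, and condition on $N,\pi,p_1,\dots,p_N$. Under the reference law the $m_j$ are independent and centered. The vector $W$ is affine in each $m_j$, and $e^{-D}\le\|W\|_1\le C^N$. So each partial derivative of $F(W)$ in the $m_j$, of order at most six, is bounded by $C^{N+1}$.

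Let $\mathsf E_j$ integrate out $m_j$, and let $\mathsf Z_j$ set $m_j$ to zero. Expand

$$\prod_j\mathsf E_j=\sum_{I\subseteq[N]}\ \prod_{j\in I}(\mathsf E_j-\mathsf Z_j)\prod_{j\notin I}\mathsf Z_j .$$

By Taylor's formula, a factor $\mathsf E_j-\mathsf Z_j$ uses two derivatives and contributes $\mathbb E[\|m_j\|^2\mid p_j]$. Apply this to two or three indices of $I$, and bound the remaining factors trivially. Since $N$ has all exponential moments, the terms with $|I|\ge2$ contribute $O(\xi^2)$ to $\mathbb E_{\rm ref}F(W)$, and those with $|I|\ge3$ contribute $O(\xi^3)$.

The empty set contributes zero. By Mecke's formula, the singletons contribute $a\,\mathbb EF(W')$, where

$$W'(l,\sigma)=\tilde y_l\,(1+gp_l+gm_l(\sigma))/b$$

and $\tilde y,\psi$ are independent.

*Higher moments.* For $F=G_l$, keep only category $l$ in the denominator of $G_l(W')$. The singleton contribution is then at most

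$$ag^4r^{-3}\,\mathbb E\tilde y_l\;\mathbb EG_l(\psi)=\theta^2\rho^\circ\,\mathbb EG_l(\psi)\le\theta\,\mathbb EG_l(\psi).$$

Thus $(1-\theta)\mathbb EG_l(\psi)\le C(\xi^2+\delta)$. By Cauchy–Schwarz,

$$\xi\,\mathbb E\|m\|^3\le C\xi^{3/2}(\xi^2+\delta)^{1/2}\le C\sqrt\xi\,(\xi^2+\delta).\tag{16}$$

*Main terms.* For $F=F_w$, the singletons give $T_k^{\tilde y}J(w)$ by (5). A seeded root gives $Q_0=\delta(b-1)/(K(1+gw_k))$. The factor $1-\delta$ for an unseeded root changes the result by $O(\delta\xi)$.

It remains to treat $I=\{i,j\}$. Write $u_l=v_{il}$, $v_l=v_{jl}$, $u=u_k$, $v=v_k$ and $P=\tilde y*w$. With all other $m$'s set to zero,

$$F_w(W)=\frac{\Lambda\tilde y_k^2}{1+g\langle\tilde y,w\rangle}\cdot\frac{|u+v+uv-\overline{uv}|^2}{1+\sum_lP_l\,\overline{u_lv_l}},$$

where products of vectors are entrywise. Expand to second order in each child. By (16), the remainders sum to $O(\sqrt\xi(\xi^2+\delta))$. Only the part of degree two in each child survives the two differences. For the second fraction, this part is

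$$\overline{u^2v^2}-(\overline{uv})^2-2\,\overline{uv}\sum_lP_l\,\overline{u_lv_l}.$$

Take conditional expectations. By (S), $\mathbb Eu(\sigma)^2=\mathbb E|u|^2$ and $\mathbb E[u(\sigma)u(\sigma')]=-\mathbb E|u|^2/(b-1)$ for $\sigma\ne\sigma'$. Different categories are uncorrelated, and the same holds for $v$. So the last display has conditional mean

$$\Bigl(1-\frac{1+2P_k}{b-1}\Bigr)\mathbb E|u|^2\,\mathbb E|v|^2 .$$

The pairs therefore contribute, up to the stated error,

$$\frac1{b-1}\,\mathbb E_{\rm ref}\left[\frac{\Lambda\tilde y_k^2\,\bigl((b-4)+2(1-P_k)\bigr)}{1+g\langle\tilde y,w\rangle}\sum_{i<j}|v_{ik}|^2|v_{jk}|^2\right]=:(b-4)Q_1+Q_2 .$$

The quantities $\Lambda$, $\tilde y_k$ and $1-P_k$ are within factors $C^{N+1}$ of $1$, $\pi_k$ and $1-\pi_k$, respectively. Moreover $|v_{jk}|\asymp|m_{jk}|$, $\mathbb P_{\rm ref}(N=2)\ge1/C$ and $\mathbb E\pi_k^2\ge K^{-2}$. This gives the stated orders of $Q_1$ and $Q_2$. ∎

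Note that $\zeta_k\le\eta$, and that $\zeta_k>0$ if and only if $\eta_k>0$.

### C.2 Stability of the Category Message

**Lemma 6.** *If $\eta$ is small enough, then:*

*(a) for the boundary message, $\mathbb E\|\tilde y-y\|^2\le C\xi^2$;*

*(b) each $\rho_l$ is a Lipschitz function of $c$ on the range considered.*

*Proof.* Let $\mathcal B(\pi;p_1,\dots,p_N)$ be the map (1), with inputs $p_j\in\Delta$. For any category $\varsigma$, its partial derivatives in the $p_j$ are bounded by

$$g(1-\mathcal B_\varsigma)\le gr^N(1-\pi_\varsigma).$$

Take $\varsigma$ to be the root's category. Given the root label, its attribute is independent of $N$ and the subtrees. The subtrees are independent, each with density at most $1/\epsilon$ relative to the unconditioned tree. Hence, for any two messages $p,p'$ computed from a subtree,

$$\mathbb E\|\mathcal B(\pi;(p_j))-\mathcal B(\pi;(p'_j))\|^2\le C\eta\,\mathbb E\|p-p'\|^2 .\tag{17}$$

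(a) By (2), $p_l\propto\tilde y_l\,\overline{\prod_j(1+v_{jl})}$. The linear terms vanish because $\overline{v_{jl}}=0$. Thus $\|p-\tilde y\|\le C^N\sum_{i<j}\|m_i\|\|m_j\|$, and $\mathbb E\|p-\tilde y\|^2\le C\xi^2$. By (17),

$$\mathbb E\|\tilde y-y\|^2\le C\eta\,\mathbb E\|p-y\|^2\le C\eta\bigl(\xi^2+\mathbb E\|\tilde y-y\|^2\bigr).$$

For small $\eta$ the last term can be absorbed on the left.

(b) Let $y'$ be the category message after deleting each edge with probability $\tau$. Some edge at the root is deleted with probability at most $c\tau$. By (17),

$$\mathbb E\|y-y'\|^2\le2c\tau+C\eta\,\mathbb E\|y-y'\|^2,$$

so $\mathbb E\|y-y'\|^2\le C\tau$. Now use Lemma 2(c), noting that the prefactor $a$ in (3) becomes $(1-\tau)a$. ∎

### C.3 Proofs of Theorem 1(iii) and Theorem 2(i)

Reveal all categories on the tree. The component of the root within its own category is a $\mathrm{Poisson}(d)$ tree with $d=D/\theta$. On it, brother indices are broadcast through the $b$-state symmetric channel with eigenvalue $\theta$, and $d\theta^2=\rho^\circ$. The attributes and the other components give no further information about the root's index.

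By convexity, $\xi_l\le\Xi_t(d)$ for all $l$ and $t$, where $\Xi_t(d)$ is the value of $\mathbb E|m|^2$ in this broadcast model at depth $t$. For fixed $t$, it is continuous in $d$.

If $b\in\{3,4\}$ and $\rho^\circ\le1$, Fact 1 and Lemma 1 show that brothers are undetectable. If some $\eta_k=0$, then $\rho=\rho^\circ$ by (6). Together with Theorem 1(i), this proves Theorem 2(i).

Now let $b=3$ and $\rho\le1<\rho^\circ$. By (6), $\rho^\circ\le1/(1-\eta)<1/\theta$. Given $\xi_0>0$, Fact 1 provides $t$ with $\Xi_t(\theta^{-2})<\xi_0$. By continuity, $\xi<\xi_0$ whenever $\eta$ is small enough.

Suppose $\xi>0$. For small $\xi_0$ and $\eta$, Lemma 5 gives

$$T_k^{\tilde y}J\ge J+\xi^2/C\ge(1+\xi/C)J.$$

Lemmas 2(c) and 6(a) then yield

$$1+\xi/C\le\rho_k(\tilde y)\le\rho_k\,(1+C\xi^2)\le1+C\xi^2 .$$

This is impossible if $\xi_0<C^{-2}$. Thus $\xi=0$, and Lemma 1 proves Theorem 1(iii). ∎

### C.4 Proof of Theorem 2(ii)

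Constants may now depend on the attribute distributions, but not on $\tau$ or $\delta$. By (6), at $c=c^*$ we have $1\le\rho^\circ<1/\theta$. By Lemma 6(b), some category $k$ has $\rho_k=1$ there, and for small $\tau$,

$$\rho_k\ge1-C\tau\quad\text{at all degrees in }[(1-2\tau)c^*,c^*].\tag{18}$$

At such a degree, consider the seeded message for $k$ with $\delta=\tau^{3/2}$. It has $\xi>0$. By hypothesis, either $b\ge5$, or $b=4$ and $\zeta_k>0$. So Lemma 5 provides $\xi_0>0$, independent of $\tau$, such that $\xi\le\xi_0$ implies

$$J-T_k^{\tilde y}J\ge(\xi^2+\delta)/C\ge2\sqrt\delta\,J/C .$$

This would give $\rho_k\le\rho_k(\tilde y)\le1-2\tau^{3/4}/C$, which contradicts (18) for small $\tau$. Hence $\xi>\xi_0$. By martingale convergence, the same holds for the seeded message of some finite depth $R$.

Let the network have degree $c\in((1-\tau)c^*,c^*)$, and hold out a layer of rate $\tau$. The degree of the main graph lies in the range (18). Choose each node as a seed with probability $\delta$. Whp there are at most $q^{2\delta n}$ labelings of the seeds. For each labeling, run seeded BP to depth $R$ on the main graph, and list the vector $f_i=\psi_i(k,1)-\psi_i(k,2)$.

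Let $\chi^*=\mathbf 1_{(k,1)}-\mathbf 1_{(k,2)}$. For the true labeling, local convergence and (S) give

$$\frac1n\langle f,\chi^*\rangle\to\mathbb E\bigl(\psi(k,1)-\psi(k,2)\bigr)^2\ge\frac{2\xi_0}{b(b-1)}$$

in probability. This lower bound does not depend on $\tau$, whereas $\delta/\tau\to0$ as $\tau\to0$. Lemma 3 therefore applies for a small fixed $\tau$, and we take $c_1=(1-\tau)c^*$. ∎

## Appendix D: Proof of Lemma 4

We first compute on the tree, with root $o$. Consider a sum over paths of $t$ nodes starting at $o$. By Mecke's formula, the side trees along the path are independent Galton–Watson trees given the path's labels. Given category $l$, the depth-$R$ data of a side tree have density $Ky_l$ relative to their unconditioned law. So we may take the side data independent and unconditioned, and sum over the labels $z_u=(l_u,\sigma_u)$ with weight

$$\prod_{\text{nodes }u}\frac{y_{ul_u}}b\ \prod_{\text{edges }uu'}a\,(1+bg\delta_{z_uz_{u'}}).\tag{19}$$

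The same formula applies to the union of two paths from $o$.

For one path, the sum of (19) over all labels is $a^{t-1}Z$. By Lemma 2(a),

$$\mathbb E\sum_jH_{oj}^2=a^{t-1}\,\mathbb E[Z\omega^2]\le C\rho^t .\tag{20}$$

Next insert $\chi(z_1)\chi'(z_t)$ and expand the product over edges. Functions in $\mathcal V$ sum to zero within each category, so only the term with a Kronecker delta on every edge survives. This gives

$$\mathbb E[\chi(z_o)(H\chi')_o]=\frac1q\sum_{l,\sigma}\lambda_l\,\chi(l,\sigma)\chi'(l,\sigma),\qquad\lambda_l=K(ag)^{t-1}\,\mathbb E\Bigl[\omega\prod_uy_{ul}\Bigr].$$

The average of the $\lambda_l$ is the expectation in (20), so $\lambda_l\le C\rho^t$. Keeping only category $k$ in the numerator of $\omega$ gives $\lambda_k\ge\rho^t/C$, by Lemma 2(a).

To bound $\mathbb E(H\chi)_o^2$, sum over pairs of paths. Equal paths contribute at most $C\rho^t$. Otherwise their union consists of a stem of $t-h-1$ nodes, a fork node, and two arms of $h$ nodes each, where $1\le h<t$. Set $\omega=Z=1$ for an empty stem.

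Since $Z(\text{path})\ge Z(\text{stem})Z(\text{arm})$, each path has weight at most $C\omega(\text{stem})\omega(\text{arm})$, whatever the message at the fork. In the label sum, every edge between the two endpoints must carry a Kronecker delta. That sum is therefore nonnegative and at most

$$C\,a^{t-h}Z(\text{stem})\prod_{\text{two arms}}a^hZ(\text{arm})\,\omega(\text{arm}).$$

The stem and the two arms have independent side data. Applying (20) to each, with its own length, bounds the contribution by $C\rho^{t-h}\rho^{2h}$. As $\rho>1$, summing over $h$ gives $\mathbb E(H\chi)_o^2\le C\rho^{2t}$.

To pass to the graph, we use the standard neighborhood estimates for sparse block models [3], [5], [6]. For small $\alpha_0$:

- whp every ball of radius $t+R$ has at most $n^{1/20}$ nodes and at most one cycle;
- the labeled balls around two given nodes can be coupled with two independent trees, with failure probability $O(n^{-1/3})$;
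- the size $N$ of the tree up to depth $t+R$ satisfies $\mathbb E[N^2;N>n^{1/20}]=o(1)$.

The attributes can be included in the coupling, since they are independent given the labels.

On the first event there are at most two paths between any two nodes of a ball. So $H$ is computable in polynomial time, and $\|H\|\le2n^{1/20}$.

Each of $\|H\|_F^2$, $\langle\chi,H\chi'\rangle$ and $\|H\chi\|^2$ is a sum over $i$ of a function of the ball around $i$. Set that function to zero on balls that violate the first estimate. Whp this changes nothing, and the function is now $O(n^{1/10})$. By the other two estimates, its mean is within $o(1)$ of the tree value, and its covariances are $O(n^{1/5-1/3})$. Chebyshev's inequality, applied to a basis of $\mathcal V$, completes the proof. ∎

## References

[1] R. Ren, J. Shao, A. N. Bishop, and W. X. Zheng, "Modeling and detecting communities in node attributed networks," arXiv:2101.03280.

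[2] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Phys. Rev. E*, vol. 84, 2011.

[3] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Relat. Fields*, vol. 162, 2015.

[4] E. Mossel, J. Neeman, and A. Sly, "A proof of the block model threshold conjecture," *Combinatorica*, vol. 38, 2018.

[5] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," *STOC*, 2014.

[6] C. Bordenave, M. Lelarge, and L. Massoulié, "Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs," *Ann. Probab.*, vol. 46, 2018.

[7] E. Abbe and C. Sandon, "Proof of the achievability conjectures for the general stochastic block model," *Comm. Pure Appl. Math.*, vol. 71, 2018.

[8] A. Sly, "Reconstruction for the Potts model," *Ann. Probab.*, vol. 39, 2011.

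[9] E. Mossel, A. Sly, and Y. Sohn, "Exact phase transitions for stochastic block models and reconstruction on trees," arXiv:2212.03362.

[10] OpenAI, "The exact reconstruction threshold for the three-state symmetric channel," preprint, github.com/openai/math, 2026.

[11] OpenAI, "The reconstruction threshold for the ferromagnetic four-state Potts model," preprint, github.com/openai/math, 2026.

[12] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, "Information-theoretic thresholds for community detection in sparse networks," *COLT*, 2016.

[13] F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborová, "Typology of phase transitions in Bayesian inference problems," arXiv:1806.11013.

[14] E. Mossel and J. Xu, "Local algorithms for block models with side information," arXiv:1508.02344.

[15] C. Stegehuis and L. Massoulié, "Efficient inference in stochastic block models with vertex labels," arXiv:1806.07562.

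[16] E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy, "Stochastic block model entropy and broadcasting on trees with survey," arXiv:2101.12601.

[17] Y. Deshpande, A. Montanari, E. Mossel, and S. Sen, "Contextual stochastic block models," arXiv:1807.09596.

[18] C. Lu and S. Sen, "Contextual stochastic block model: sharp thresholds and contiguity," arXiv:2011.09841.

[19] S. Gong, D. Huang, and Z. Li, "Fundamental limits of community detection in contextual multi-layer stochastic block models," arXiv:2602.08173.

[20] S. Liu, S. Mohanty, and P. Raghavendra, "On statistical inference when fixed points of belief propagation are unstable," arXiv:2101.10882.

[21] L. Peel and M. T. Schaub, "Detectability of hierarchical communities in networks," arXiv:2009.07525.

[22] J. Li and L. Peel, "Detectability of minority communities in networks," arXiv:2604.18565.

[23] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, vol. 10, 2000.

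[24] C. Borgs, J. Chayes, E. Mossel, and S. Roch, "The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels," *FOCS*, 2006.

[25] V. Feldman, W. Perkins, and S. Vempala, "Subsampled power iteration: a unified algorithm for block models and planted CSP's," *NIPS*, 2015.

[26] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: community detection and related problems," *FOCS*, 2017.
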